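# Transportability from a Specified Soft Experiment Is Undecidable with One Unrestricted Covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments often follow rules that forbid a treatment after certain observations. Correa and Bareinboim (2020) admit such conditional policies in their theory of soft transportability, but their algorithm never inspects which actions a source policy forbids. We show that no algorithm can take this information fully into account. On one fixed acyclic diagram with 14 vertices, it is undecidable whether the effect of a fixed target policy is transportable from observational data and one fully recorded experiment. The experimental policy is given by finite tables, in which some actions have probability zero. One covariate, which no policy reads or sets, has an unrestricted state space. This is sharp, since the problem is decidable when all state spaces are finite and given. The result holds whether or not observational distributions must be positive, and it rules out every sound and complete effective calculus. For positive models and an atomic target, we also prove a robust version. No algorithm separates experiments that always determine the effect to within $\delta$ from experiments that leave an ambiguity of $1-\delta$ on an open set of models.

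## 1 Introduction

A trial run in one population is useful elsewhere only if its findings can be carried over. The theory of *transportability* says when a causal diagram justifies this step [1, 2]. Correa and Bareinboim [3] extended the theory to *soft* interventions, which assign a treatment as a deterministic or random function of other variables. They give a polynomial-time algorithm, $\sigma$-TR, and state completeness theorems for it and for the $\sigma$-calculus of [4].

Soft experiments raise a difficulty that a diagram does not display. In the opening example of [3], one hospital gives a second treatment only to patients who received the first. Some treatment histories therefore never occur, even if every history is possible outside the trial. The formulas of $\sigma$-TR may condition on these histories, so they presuppose an overlap condition. A natural improvement would be an algorithm that reads the protocol and decides whether the histories that do occur are enough.

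Earlier work suggests that this is delicate. Positivity matters in completeness proofs [5], and identification under weaker forms of it is studied in [6, 7]. Identification with context-specific independences is NP-hard [8]. The do-calculus is incomplete when datasets record different subsets of the variables [9]. Satisfiability in causal languages with summation is complete for the succinct existential theory of the reals [10]. Undecidability is known for conditional independence implication [11] and for languages that express it [12], where the input can impose an arbitrary list of independences. In our problem the diagram is fixed, every variable is recorded, and the input imposes no further constraint on the natural mechanisms.

Our starting point is a test-and-treat protocol. Two tests would give results $e,f\in\{0,1\}$ if ordered. They do not affect the outcome $Y$ directly and share no cause with it. A triage variable $W$ may be confounded with the tests and with $Y$.

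1. If $W=0$, a fair coin selects one test, and the patient is treated ($X=1$) if it is negative.
2. If $W=1$, both tests are ordered, and the patient is treated if at least one is positive.

Overlap fails in both strata. Let $T_1,T_2$ indicate the tests ordered, and put $D=e-f$ if $W=1$ and $D=2X(T_2-T_1)$ if $W=0$. Then

$$\underbrace{E[DY]}_{\text{from the trial}}=P(Y{=}1\mid do(X{=}1))\cdot\underbrace{E[D]}_{P(e=1)-P(f=1)}.\tag{1}$$

The effect is determined unless the two tests are positive equally often. When a trial has many arms of this kind, the effect can be ambiguous only if a whole system of equations holds. We make that system express a Diophantine equation.

Eq. (1) has the form of an instrumental-variable ratio. Exploiting the absence of a direct effect of testing goes back to [13, 14], and encoding arithmetic in probabilities is standard [10]. What is new here is to enforce the equations through a protocol, and to obtain integers from a single unrestricted covariate. We prove the following.

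1. **Undecidability.** Transportability from one specified experiment is undecidable on a fixed diagram with one unrestricted covariate (Thm. 1). Without that covariate it is decidable (Prop. 1).
2. **No complete calculus.** For these instances no effective proof system is sound and complete, and counterexample models have no computable size bound (Cor. 1).
3. **Robustness.** For positive models, undecidability persists if we tolerate a constant error and disregard nowhere dense sets of models (Thm. 2).

**Preliminaries.** In a structural causal model (SCM), each observed variable $V\in\mathbf V$ is a measurable function of its parents and of a set $\mathbf U_V$ of exogenous variables. The exogenous variables are mutually independent and, as in [3], may have more than two children. The diagram is acyclic, and it contains $V\leftrightarrow V'$ when $\mathbf U_V\cap\mathbf U_{V'}\ne\emptyset$.

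A policy $\sigma$ replaces some mechanisms by known functions of observed variables and fresh independent noise, keeping the diagram acyclic. We write $P(\mathbf V;\sigma)$ for the resulting law. A model is *finite* if its observed variables have finite state spaces. It is *positive* if $P(\mathbf v)>0$ for every $\mathbf v$, where we use a density for a real-valued variable.

All proofs are in the appendices.

## 2 Transporting Effects from a Specified Experiment

A target domain $\pi^*$ supplies $P^*(\mathbf V)$, and a source domain $\pi^1$ supplies $P^1(\mathbf V;\sigma^1)$. For each variable outside a given set $\Delta\subseteq\mathbf V$, the two domains have the same mechanism and the same law of exogenous parents. We use Definition 3 of [3], with the model class made explicit.

**Definition 1** (Transportability). An effect $P^*(y;\sigma^*)$ is *transportable* in a class of models if any two target–source pairs from the class that agree on both supplied distributions also agree on the effect.

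An *instance* consists of a diagram, the set $\Delta$, the policies as rational tables, and finite state spaces for some of the variables. These include the outcome and every variable that a policy reads or sets. The remaining variables are *unrestricted*. Leaving state spaces open is usual in nonparametric identification, and the completeness proof of [3] enlarges them.

The following consequence of known results gives the baseline.

**Proposition 1.** *If no variable is unrestricted, transportability is decidable. In general, non-transportability among finite models is recursively enumerable. Both statements hold with or without positivity.*

One unrestricted variable changes the picture. Section 3 defines a diagram $\mathcal G$ on 14 variables, including a covariate $Z$ and binary variables $T_2,S,X,Y$. Fix any $\Delta\subseteq\mathbf V\setminus\{S,Y\}$, possibly empty. The target policy $\sigma^*$ sets $T_2=1$ and $X=S$: it orders the test $S$ and treats those who test positive. Write $\theta=P^*(Y{=}1\mid do(X{=}1))$.

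**Theorem 1.** *From a polynomial $p$ with integer coefficients one can compute an instance on $\mathcal G$, with source policy $\sigma^1$ and with $Z$ as its only unrestricted variable, such that:*

*(a) If $p$ has no integer zero, then $P^*(y;\sigma^*)$ is transportable among all models, and $\theta$ is transportable among positive models. This holds for every state space of $Z$.*

*(b) If $p$ has an integer zero, then for every $\delta\in(0,1)$ there are two finite positive target–source pairs that agree on both supplied distributions, disagree on $P^*(y;\sigma^*)$, and have $\theta=\delta/2$ and $\theta=1-\delta/2$.*

**Corollary 1.** *Consider instances on $\mathcal G$ whose only unrestricted variable is $Z$. Let the query be $P^*(y;\sigma^*)$, with or without positivity, or $\theta$, with positivity. Let $Z$ be real-valued, or let its state space range over all finite sets. Then transportability is undecidable, and no proof system with recursively enumerable theorems proves exactly the true transportability claims.*

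*For finite models the problem is $\Pi^0_1$-complete, and no computable function of the instance bounds the number of states of $Z$ needed to witness non-transportability.*

On these instances $\sigma$-TR returns an expression for $\theta$ whatever $p$ is. It computes the C-factor of the component containing $Y$ under $\sigma^1$ and sums out the other variables. The expression conditions on $X=1$ after histories at which $\sigma^1$ never treats, so it is undefined. Cor. 1 shows that no computable side condition, and no effective set of extra rules, yields a procedure that is both sound and complete for such experiments. It says nothing against [3] when source policies give every action positive probability.

## 3 An Experiment That Encodes a Diophantine Equation

The diagram $\mathcal G$ has an arm label $J$, a binary triage variable $W$, binary switches $T_0,T_1,T_2$, the covariate $Z$, a *left panel* of tests $(K,R,A)$, a *right panel* $(B,C,S)$, the treatment $X$ and the outcome $Y$. The tests $K,S$ are bits, and $R,A,B,C$ are bit vectors. The directed edges are

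$$J\to W,\quad T_0\to Z,\quad T_1\to K,R,A,\quad T_2\to B,C,S,\quad Z\to A,B,C,\quad X\to Y.$$

The bidirected edges are

$$Z\leftrightarrow K,\quad Z\leftrightarrow R,\quad K\leftrightarrow R,\quad R\leftrightarrow A,\quad X\leftrightarrow Y,\quad W\leftrightarrow Z,K,R,A,B,C,S,X,Y.$$

Write $Z_t$ for the value of $Z$ under $T_0=t$, and $Y(x)$ for the value of $Y$ under $X=x$. Unless stated otherwise, a test's letter denotes its value when its switch is $1$. For tests that depend on the covariate we write $A(z),B(z),C(z)$. Put

$$a_i(z)=P(A_i(z){=}1),\quad b_i(z)=P(B_i(z){=}1),\quad c_i(z)=P(C_i(z){=}1),\quad s=P(S{=}1).$$

The missing bidirected edges imply that

$$(\mathbf U_Z\cup\mathbf U_K),\ \mathbf U_A,\ \mathbf U_B,\ \mathbf U_C,\ \mathbf U_S\ \text{ are mutually independent.}\tag{2}$$

They also imply that $\mathbf U_X\cup\mathbf U_Y$ is independent of the exogenous parents of $Z$ and of both panels, taken together.

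**Definition 2** (Comparison). A *comparison* $(t,e,f)$ consists of $t\in\{0,1\}$, a Boolean function $e$ of the left panel, and a Boolean function $f$ of the right panel. Both are evaluated with $Z=Z_t$. Its *imbalance* is $|E[e-f\mid Z_t]|$. It is *balanced* if this vanishes almost surely.

A list of comparisons defines a policy $\sigma^1$. Draw $J$ uniformly from the list together with an extra label $0$. In arm $0$, set all switches to $1$ and set $X=0$. In arm $(t,e,f)$, set $T_0=t$ and follow Table 1.

| Triage | $(T_1,T_2)$ | Treatment |
|---|---|---|
| $W=0$, fair coin shows heads | $(1,0)$ | $X=1-e$ |
| $W=0$, fair coin shows tails | $(0,1)$ | $X=1-f$ |
| $W=1$ | $(1,1)$ | $X=e\vee f$ |

Table 1: The protocol in one arm. A panel whose switch is $0$ is still recorded, but the protocol ignores it.

**Lemma 1.** *If two models on $\mathcal G$ agree on $P(\mathbf V;\sigma^1)$ and disagree on $E[Y(1)]$, then every comparison in the list is balanced in both.*

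We now choose the list. We may assume that $p$ is nonconstant. Replacing each unknown by a difference of two unknowns, we may also assume that if $p$ has an integer zero, then it has one with all coordinates at least $2$. Let $p$ have $k$ unknowns and degree $d$, and let $\|p\|$ be the sum of the absolute values of its coefficients. Define

$$H=d\,\|p\|\,2^{d-1},\qquad N=(d+1)(2k+2),\qquad \Lambda=\big(2k(2k+3)H\big)^{2k+2}.$$

Let $\tilde p(u,\beta)=u^dp(\beta/u)$ be the homogenization of $p$. With $\mathbf e_i$ the $i$th unit vector, put

$$\Phi(u,\alpha,\beta)=\Big(\|\alpha-u\mathbf 1\|_2^2+\tilde p(u,\beta)^2\Big)\prod_{i=1}^k\|\alpha-\beta-u\mathbf e_i\|_2^2.\tag{3}$$

For $u>0$, the equation $\Phi=0$ describes one move from $\alpha$ to $\beta$ in a countdown. Either one coordinate drops by $u$, or the point $u\mathbf 1$ jumps to $u$ times a real zero of $p$. A closed cycle of moves therefore passes through $u$ times an *integer* zero.

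Write $\Phi=\Phi_+-\Phi_-$, where $\Phi_\pm$ are nonzero polynomials with nonnegative integer coefficients and no constant term. Consider the equations

$$\Phi_+(u,\alpha,\beta)=\Phi_-(u,\alpha,\beta),\qquad(\Lambda+1)\varepsilon=u^N.\tag{4}$$

Fix a straight-line program that computes all four sides from the inputs $u,\varepsilon,\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_k$. It uses only additions and multiplications of earlier values. Call its inputs and computed values *registers*. The tests have the following bits.

- $A$, $B$ and $C$ each have one bit per register.
- $A$ has a further bit $A'_i$ for each addition $i$.
- $B$ has a further bit $B'$.
- $C$ has further bits $C'_0,C'_1$ and $m$ *spare* bits. Until Section 4, $m=0$.
- $R$ has $k$ bits.

Let $A_\alpha,A_\beta\in\{0,1\}^k$ be the bits of the inputs $\alpha,\beta$. Put $\hat A_0=A_\alpha$, and let $\hat A_1$ be $A_\alpha$ if $K=0$ and $A_\beta$ if $K=1$.

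| Role | $e$ | $f$ |
|---|---|---|
| copies of register $i$ | $A_i$ | $B_i$ |
| | $A_i$ | $C_i$ |
| product $i=g\times h$ | $A_i$ | $B_gC_h$ |
| sum $i=g+h$ | $A_iA'_i$ | $B_g$ |
| | $A_i(1-A'_i)$ | $B_h$ |
| equation $g=h$ in (4) | $A_g$ | $B_h$ |
| scale | $A_u$ | $S$ |
| coin | $KA_u$ | $B'$ |
| | $(1-K)A_u$ | $B'$ |
| echo | $1[R\ne\hat A_t]$ | $B_\varepsilon C'_t$ |

Table 2: The list of comparisons. Every row is used with both $t=0$ and $t=1$.

When all rows are balanced and $s>0$, almost every state $z$ carries a legal move from $\alpha(z)=E[A_\alpha(z)]$ to $\beta(z)=E[A_\beta(z)]$, with step size $s$. The coin rows make $K$ fair given $Z_0$, and fair given $Z_1$. The echo rows force $\alpha(Z_0)$ to be close to the start of the move at $Z_1$ when $K=0$, and close to its end when $K=1$. Since $Z_0$ says nothing about $K$, starts and ends have nearly the same law. This is how a single covariate closes the cycle. We allow a small echo error because exact agreement would violate positivity.

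**Lemma 2.** *From $p$ one can compute a rational $\eta>0$, independent of $m$, with the following property. If some model on $\mathcal G$ has $s>0$, and every comparison in Table 2 has imbalance at most $\eta\,b_\varepsilon(Z_t)$ almost surely, then $p$ has an integer zero.*

For the converse, let $O_1$ and $O_2$ be the recorded values of both panels under $(T_1,T_2)=(1,0)$ and $(0,1)$ respectively, with $Z=Z_t$.

**Lemma 3.** *Suppose $p$ has an integer zero, and let $\delta\in(0,1)$. There are mechanisms for $Z$ and the panels, compatible with $\mathcal G$, such that $s>0$ and, for each $t$:*

*(i) $Z_t$ is uniform on a finite state space;*

*(ii) given $Z_t$, the variables $O_1,O_2$ are independent and have full support;*

*(iii) every comparison $(t,e,f)$ satisfies $P(e{=}1\mid Z_t)=P(f{=}1\mid Z_t)\le\delta/10$.*

Once all comparisons are balanced, the triage variable can conceal almost the whole effect.

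**Lemma 4.** *The mechanisms of Lemma 3 extend to two finite positive models on $\mathcal G$ that agree on $P(\mathbf V)$, $P(\mathbf V;\sigma^1)$ and $E[Y(0)]$, and have $E[Y(1)]=\delta/2$ and $1-\delta/2$.*

## 4 Approximate Transportability

By Lemma 1, the ambiguous models of Thm. 1 satisfy exact equations. One might hope to recover decidability by ignoring such coincidences, or by accepting a small error. A modified protocol defeats both relaxations.

Let $\mathcal R$ be the set of the $2^m$ right-panel values in which every non-spare bit is $1$. Every function $f$ in Table 2 equals $1$ on $\mathcal R$. Define $\tilde\sigma^1$ by replacing each arm $(t,e,f)$ with arms $(t,e,f,r)$, one for each $r\in\mathcal R$. These follow Table 1 with one exception: treatment is withheld when $W=1$ and the right panel shows $r$.

The *response function* of a variable is the random map from its parents' values to its own value. For fixed finite state spaces, we give models the topology induced by the joint law of their response functions.

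**Theorem 2.** *From $p$ and a rational $\delta\in(0,1/2)$ one can compute $m$ such that the instance on $\mathcal G$ with source policy $\tilde\sigma^1$ satisfies:*

*(a) If $p$ has no integer zero, then any two positive target–source pairs that agree on the supplied distributions have values of $\theta$ within $\delta$ of each other.*

*(b) If $p$ has an integer zero, then for some finite state space of $Z$ there is a nonempty open set of positive models, each of which has a positive twin. The twin has the same $P(\mathbf V)$ and $P(\mathbf V;\tilde\sigma^1)$, and its value of $E[Y(1)]$ is larger by $1-\delta$.*

*No algorithm distinguishes the two cases.*

## 5 Conclusions

Completeness for soft transportability cannot be extended to arbitrary specified source policies. One fully recorded experiment and one unrestricted covariate make the problem undecidable on a fixed diagram (Thm. 1), and no effective calculus captures it (Cor. 1). For positive models the obstruction survives approximation and is not confined to exceptional models (Thm. 2).

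Our protocols are constructed for the reduction, and the results do not preclude complete methods for simpler ones. We also leave open whether *exact* transportability outside a nowhere dense set of models is decidable.

## References

[1] J. Pearl and E. Bareinboim. Transportability of causal and statistical relations: A formal approach. AAAI, 2011.

[2] S. Lee, J. Correa and E. Bareinboim. General transportability: Synthesizing observations and experiments from heterogeneous domains. AAAI, 2020.

[3] J. Correa and E. Bareinboim. General transportability of soft interventions: Completeness results. NeurIPS, 2020.

[4] J. Correa and E. Bareinboim. A calculus for stochastic interventions: Causal effect identification and surrogate experiments. AAAI, 2020.

[5] Y. Kivva, E. Mokhtarian, J. Etesami and N. Kiyavash. Revisiting the general identifiability problem. UAI, 2022.

[6] I. Hwang, Y. Choe, Y. Kwon and S. Lee. On positivity condition for causal inference. ICML, 2024.

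[7] Y. Chen and A. Darwiche. Constrained identifiability of causal effects. arXiv:2412.02869.

[8] S. Tikka, A. Hyttinen and J. Karvanen. Identifying causal effects via context-specific independence relations. NeurIPS, 2019.

[9] Y. Kivva, A. Novik and N. Kiyavash. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916.

[10] B. van der Zander, M. Bläser and M. Liśkiewicz. The hardness of reasoning about probabilities and causality. IJCAI, 2023.

[11] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. IEEE Trans. Inf. Theory, 2023.

[12] D. Ibeling, T. Icard and M. Mossé. On probabilistic and causal reasoning with summation operators. arXiv:2405.03069.

[13] J. Robins, L. Orellana and A. Rotnitzky. Estimation and extrapolation of optimal treatment and testing strategies. Statistics in Medicine, 2008.

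[14] L. Liu, Z. Shahn, J. Robins and A. Rotnitzky. Efficient estimation of optimal regimes under a no direct effect assumption. arXiv:1908.10448.

[15] Y. Matiyasevich. *Hilbert's Tenth Problem.* MIT Press, 1993.

[16] A. Tarski. *A Decision Method for Elementary Algebra and Geometry.* University of California Press, 1951.

[17] D. Rosset, N. Gisin and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. arXiv:1709.00707.

## A Useful Background

We use three published facts.

- The set of integer polynomials with an integer zero is $\Sigma^0_1$-complete (Davis, Putnam, Robinson and Matiyasevich [15]).
- Real solvability of a finite system of polynomial equations and inequalities with rational coefficients is decidable [16].
- The mean of a bounded random vector in $\mathbb R^n$ is a convex combination of at most $n+1$ of its values (Carathéodory; see [17, Appendix A]).

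## B Proofs for Section 2

**Proof of Proposition 1.** We follow the argument of [17, Prop. 2]. An exogenous variable whose law differs between the domains has all its children in $\Delta$. We can give each domain its own copy of it, so one product measure serves both. Merging exogenous variables leaves at most one for each bidirected clique.

With finite state spaces, the supplied distributions, the two observational distributions and the query consist of some finite number $n$ of probabilities. Apply Carathéodory's theorem to one exogenous variable at a time. This preserves all $n$ numbers and leaves each exogenous variable at most $n+1$ values.

There are now finitely many choices of mechanisms for two target–source pairs. For each choice, agreement on the data, disagreement on the query and positivity are polynomial conditions on the exogenous probabilities. Tarski's procedure decides them. If there are unrestricted variables, run this test for every choice of their finite sizes. ∎

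**Proof of Theorem 1.** Use the policy defined by Tables 1 and 2. Since $S,Y\notin\Delta$, the numbers $s$, $E[Y(0)]$ and $\theta=E[Y(1)]$ are the same in both domains. Independence of $\mathbf U_S$ and $\mathbf U_Y$ gives

$$P^*(Y{=}1;\sigma^*)=s\theta+(1-s)E[Y(0)].\tag{5}$$

Arm $0$ determines $s$ and $E[Y(0)]$.

Suppose $p$ has no integer zero. If $s>0$, Lemmas 1 and 2 show that the experiment determines $\theta$. If $s=0$, then (5) does not involve $\theta$. Positive models have $s>0$, so (a) follows.

For (b), use each model of Lemma 4 as both target and source, and apply (5). ∎

**Proof of Corollary 1.** The witnesses of Thm. 1(b) can be made real-valued. Partition $\mathbb R$ into one interval per state of $Z$. Draw $Z$ with positive density inside its interval, using private noise, and let its children read only the interval. Using the same densities in both models preserves agreement and positivity.

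Thus, in every stated setting, the instance is transportable exactly when $p$ has no integer zero. That set of polynomials is $\Pi^0_1$-complete, so it is neither decidable nor recursively enumerable. This proves the first two claims.

For finite models, Prop. 1 gives membership in $\Pi^0_1$. A computable bound on the number of states of $Z$ would make the problem decidable by Prop. 1. ∎

## C Proofs for Section 3

### C.1 Proof of Lemma 1

Condition on the arm $(t,e,f)$, and define $D$ as in the introduction. It is a function of the recorded values. Fix all natural exogenous variables. If $W=1$, then $D=e-f$. If $W=0$, its average over the coin is

$$\tfrac12\cdot(-2)(1-e)+\tfrac12\cdot2(1-f)=e-f.$$

For a measurable set $F$ of states of $Z$, put $I(F)=E[(e-f)1_F(Z_t)]$. Since $Y(1)$ is independent of $(Z_t,e,f)$,

$$E[D\,1_F(Z)]=I(F),\qquad E[D\,Y(1)\,1_F(Z)]=E[Y(1)]\,I(F).\tag{6}$$

Under Table 1, $D\neq0$ implies $X=1$, so $DY(1)=DXY$. The data therefore determine both $I(F)$ and $E[Y(1)]I(F)$. Two different values of $E[Y(1)]$ force $I(F)=0$ for every $F$. ∎

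### C.2 Proof of Lemma 2

Let the program have $n$ instructions, and let $\bar v\ge1$ bound its registers when all inputs are $1$. Set $\Gamma=(\bar v+5)^n$ and $\eta=1/(4\Gamma+4)$. Suppose a model satisfies the hypothesis and $p$ has no integer zero. Put

$$L=(2k+3)Hs^{-d},\qquad\tau=\frac{s}{2kL},\qquad\varepsilon_0=\tau^{2k+2}=\frac{s^N}{\Lambda}.$$

Note that $\tau\le s^{d+1}/10$.

**Step 1: the equations hold approximately.** Fix $t$ and a state $z$ outside a null set for $Z_t$. Write $\varepsilon=a_\varepsilon(z)$ and $\gamma=\eta\,b_\varepsilon(z)$, and suppress $z$. The copy row gives $b_\varepsilon\le\varepsilon+\eta b_\varepsilon$. Hence $b_\varepsilon\le2\varepsilon$ and $\gamma\le2\eta\varepsilon\le\varepsilon$.

By (2) and Table 2, we have $|a_u-s|\le\gamma$. Products, sums and equations satisfy, respectively,

$$|a_i-a_ga_h|\le3\gamma,\qquad|a_i-a_g-a_h|\le4\gamma,\qquad|a_g-a_h|\le2\gamma.$$

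Let $v_i\in[0,\bar v]$ be the exact value of register $i$ on the inputs $(s,\varepsilon,\alpha(z),\beta(z))$. The errors $|a_i-v_i|$ are at most $\gamma$ on inputs. If all earlier errors are at most $\Gamma'\gamma$ with $\Gamma'\ge1$, the next is at most $(\bar v+1)\Gamma'\gamma+4\gamma\le(\bar v+5)\Gamma'\gamma$. Thus every error is at most $\Gamma\gamma$.

The two sides of each equation in (4) therefore differ by at most $(2\Gamma+2)\gamma\le\varepsilon$. The second equation gives $\varepsilon\le s^N/\Lambda=\varepsilon_0$. The first then gives

$$\Phi(s,\alpha(z),\beta(z))\le\varepsilon_0.\tag{7}$$

By (2), the coin rows give $a_u\,|E[(-1)^K\mid Z_t=z]|\le2\gamma$. The echo row bounds the conditional probability of $R\neq\hat A_t$ by $b_\varepsilon+\gamma$. Consequently, almost surely,

$$\big|E[(-1)^K\mid Z_t]\big|\le3\varepsilon_0/s,\qquad P\big(R\ne\hat A_t(Z_t)\mid Z_t\big)\le3\varepsilon_0.\tag{8}$$

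**Step 2: a potential that drops at every move.** Let $\rho(x)$ be the $\ell_1$-distance from $x\in\mathbb R^k$ to the lattice $s\mathbb Z^k$. Define

$$\psi(x)=\sum_ix_i-2(k+1)Hs^{-d}\rho(x).$$

This function is $L$-Lipschitz in $\ell_1$, and $\psi(0)=0$. So $|\psi|\le kL$ on $[0,1]^k$. We claim that for $\alpha,\beta\in[0,1]^k$,

$$\Phi(s,\alpha,\beta)\le\varepsilon_0\quad\Longrightarrow\quad\psi(\alpha)-\psi(\beta)\ge s/2.\tag{9}$$

One of the $k+1$ factors in (3) is at most $\tau^2$. If it is the factor indexed by $i$, then $\|\alpha-(\beta+s\mathbf e_i)\|_1\le k\tau$. Since $\psi(\beta+s\mathbf e_i)=\psi(\beta)+s$ and $k\tau L=s/2$, the claim follows.

Otherwise $\|\alpha-s\mathbf 1\|_1\le k\tau$ and $|\tilde p(s,\beta)|\le\tau\le s^d/2$. The first bound gives $\psi(\alpha)\ge ks-s/2\ge0$. A nearest integer point to $\beta/s$ lies in $[0,2/s]^k$, and $|p|\ge1$ at that point. On this box every partial derivative of $p$ has absolute value at most $d\|p\|(2/s)^{d-1}$. The mean value theorem, multiplied by $s^d$, gives

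$$s^d\le|\tilde p(s,\beta)|+H\rho(\beta).$$

Hence $\rho(\beta)\ge s^d/(2H)$ and $\psi(\beta)\le k-(k+1)=-1$. This proves (9).

**Step 3: the potential cannot drop on average.** Let $\xi_t=E[\hat A_t(Z_t)\mid\mathbf U_Z,\mathbf U_K]$. By (2), $\xi_0=\alpha(Z_0)$, while $\xi_1$ equals $\alpha(Z_1)$ if $K=0$ and $\beta(Z_1)$ if $K=1$.

Neither $R$ nor $K$ is a descendant of $T_0$, so the same $R$ and $K$ appear in (8) for both values of $t$. Therefore $P(\hat A_0(Z_0)\ne\hat A_1(Z_1))\le6\varepsilon_0$, and Jensen's inequality gives $E\|\xi_0-\xi_1\|_1\le6k\varepsilon_0$.

Put $\Psi_t=E[(-1)^K\psi(\xi_t)]$. The Lipschitz bound and (8) give

$$|\Psi_1-\Psi_0|\le6kL\varepsilon_0,\qquad|\Psi_0|\le3kL\varepsilon_0/s.$$

With $\alpha,\beta$ evaluated at $Z_1$, we have the identity

$$(-1)^K\psi(\xi_1)=\tfrac12\big(\psi(\alpha)-\psi(\beta)\big)+\tfrac12(-1)^K\big(\psi(\alpha)+\psi(\beta)\big).$$

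By (7)–(9), $\Psi_1\ge s/4-3kL\varepsilon_0/s$. Combining the three estimates yields

$$\frac s4\le\frac{12kL\varepsilon_0}{s}=6\tau^{2k+1}\le\frac{6s}{1000},$$

which contradicts $s>0$. ∎

### C.3 Proof of Lemma 3

Take a zero $x^0$ of $p$ with all coordinates at least $2$. Lower one coordinate by $1$ at a time to obtain $x^0,x^1,\dots,x^{\ell-1}=\mathbf 1$. Let $Z$ take values modulo $\ell$. For a small $s>0$, let $v_i(z)$ be the value of register $i$ on the inputs

$$u=s,\qquad\varepsilon=\frac{s^N}{\Lambda+1},\qquad\alpha(z)=sx^z,\qquad\beta(z)=sx^{z+1}.$$

Both equations (4) hold for every $z$, including $z=\ell-1$. Each $v_i(z)$ is positive and tends to $0$ with $s$. Choose $s$ so that all of them are at most $\delta/10$.

Let $U_0$ be uniform modulo $\ell$, let $K$ be an exogenous fair bit, and let $U_1,\dots,U_k$ be uniform on $[0,1]$, all independent. Set

$$Z_1=U_0,\qquad Z_0=U_0+K,\qquad R_i=1[U_i\le\alpha_i(U_0+K)].$$

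With probability $1-\varepsilon/2$, decided by a private coin of $A$, set

$$A_{\alpha_i}(z)=1[U_i\le\alpha_i(z)],\qquad A_{\beta_i}(z)=1[U_i\le\beta_i(z)]\qquad(i=1,\dots,k).$$

Otherwise resample these $2k$ bits independently, with the same marginals. Since $\beta(z)=\alpha(z+1)$, we have $R=\hat A_t(Z_t)$ unless resampling occurs. Hence

$$d_t(z):=P\big(R\ne\hat A_t(Z_t)\mid Z_t=z\big)\in(0,\varepsilon/2].$$

Generate all remaining bits from independent private noise, with these probabilities of being $1$:

- $v_i(z)$ for $B_i$, $C_i$ and the remaining $A_i$;
- $v_g(z)/v_i(z)$ for $A'_i$, where $i=g+h$;
- $s$ for $S$, and $s/2$ for $B'$;
- $d_t(z)/\varepsilon$ for $C'_t$, and $1/2$ for each spare bit.

A test whose switch is $0$ outputs fresh uniform noise.

Exogenous variables are shared only within $\{Z,K,R\}$ and within $\{R,A\}$, as $\mathcal G$ allows. Each $Z_t$ is uniform and independent of $K$, which gives (i). All the listed probabilities lie in $(0,1)$, and resampling gives the left panel full support. The right panel and the switched-off values use private noise, so (ii) holds. Substituting the listed probabilities into each row of Table 2 gives (iii). ∎

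### C.4 Proof of Lemma 4

We first describe finite models on $\mathcal G$ in a convenient way. Let $\omega$ collect the response functions of $Z$ and of both panels. Let $\chi=(X,Y(0),Y(1))$, with $X$ at its natural value, and let $W(j)$ be the value of $W$ under $J=j$. Define

$$\kappa_j(w,x,y_0,y_1\mid\omega)=P\big(W(j)=w,\ \chi=(x,y_0,y_1)\mid\omega\big).$$

The $\chi$-marginal of $\kappa_j$ depends on neither $\omega$ nor $j$. Conversely, any kernels with this property are realized on $\mathcal G$, with the mechanisms of $Z$ and the panels unchanged. Make $\chi$ an exogenous parent of $X,Y,W$. Let $W$ also read all exogenous variables behind $\omega$, and let it sample from $\kappa_j$ conditioned on $\chi$.

The natural values of $J,T_0,T_1,T_2$ are independent of $\omega$, $\chi$ and the $W(j)$. For fixed laws of these values and of $\omega$, the observational and experimental laws are linear in the kernels.

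**Lemma 5.** *Consider a finite model on $\mathcal G$ and either source policy, $\sigma^1$ or $\tilde\sigma^1$. Let $h_0=1$. For every other arm $j$, with comparison $(t,e,f)$, let $h_j(\omega)$ satisfy:*

*(H1) $h_j=0$ whenever a unit with $W=1$ would be treated in arm $j$;*

*(H2) $E[h_j\mid Z_t,O_1]=1$ where $e=0$, and $E[h_j\mid Z_t,O_2]=1$ where $f=0$.*

*Put*

$$\kappa'_j=\kappa_j+\tfrac{1-\delta}2\,1[x=0]\,(2y_1-1)\big(wh_j+(1-w)(1-h_j)\big).\tag{10}$$

*If every $\kappa'_j$ is nonnegative, these kernels define a model with the same observational law, experimental law and $E[Y(0)]$, and with $E[Y(1)]$ larger by $1-\delta$.*

*Proof.* The last factor in (10) sums to $1$ over $w$. So the new $\chi$-marginal is a probability law that depends on neither $\omega$ nor $j$. It has the same $E[Y(0)]$, and $E[Y(1)]$ increases by $1-\delta$.

The added term vanishes for $x=1$ and sums to zero over $y_1$. It therefore changes no observational probability, and no probability of an untreated experimental record.

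Consider a treated record in arm $j$. If $w=1$, its probability is unchanged by (H1). If $w=0$ and the left panel was ordered, the record fixes $(Z_t,O_1)$ at a value with $e=0$. The change in its probability is a multiple of $E[1-h_j\mid Z_t,O_1]$, which is zero by (H2). The right panel is symmetric. ∎

Now take the mechanisms of Lemma 3, and make the natural values of $J,T_0,T_1,T_2$ uniform. With $e=f=0$ in arm $0$, set

$$\kappa_j=\tfrac{\delta}{16}+\tfrac{1-\delta}2\,1\big[x=0,\ y_1=0,\ w=(1-e)(1-f)\big].\tag{11}$$

These kernels have the required marginal property and give $E[Y(1)]=\delta/2$. The model is positive by Lemma 3(i) and (ii). Substituting (11) into (10) shows that $\kappa'_j>0$ whenever

$$\max_\omega\big|h_j-(1-e)(1-f)\big|<\delta/8.\tag{12}$$

For $j\ne0$, put $q_j=P(e{=}1\mid Z_t)=P(f{=}1\mid Z_t)$ and

$$h_j=\frac{(1-e)(1-f)}{1-q_j}.\tag{13}$$

Condition (H1) is immediate, and (H2) follows from Lemma 3(ii) and (iii). Inequality (12) holds because $q_j/(1-q_j)\le\delta/9$. Lemma 5 supplies the second model, which is positive because it has the same observational law. ∎

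## D Proofs for Section 4

**Proof of Theorem 2.** Choose $m$ with $2^{-m}\le\eta\delta$, where $\eta$ comes from Lemma 2.

(a) Eq. (6) remains true in the arm $(t,e,f,r)$. Now $D\ne0$ and $X=0$ can occur together, but only when $W=1$ and the right panel shows $r$. In that case $D=-1$. Hence

$$0\le E[DXY\,1_F(Z)]-\theta I(F)\le P\big(W=1,\ (B,C,S)=r,\ Z\in F\big).$$

The data determine every quantity here except $\theta$. Two compatible values $\theta,\theta'$ therefore satisfy, in either source model,

$$|\theta-\theta'|\,|I(F)|\le P\big((B(Z_t),C(Z_t),S)=r,\ Z_t\in F\big).$$

The left side does not depend on $r$. Sum over $r\in\mathcal R$, noting that $B_\varepsilon=1$ on $\mathcal R$. This gives

$$2^m\,|\theta-\theta'|\,|I(F)|\le E\big[b_\varepsilon(Z_t)1_F(Z_t)\big]\quad\text{for every }F.$$

If $|\theta-\theta'|>\delta$, every imbalance is at most $\eta\,b_\varepsilon(Z_t)$ almost surely. Positivity gives $s>0$, so Lemma 2 yields an integer zero of $p$.

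(b) Fix the state spaces of Lemma 3. We extend (13) to unbalanced models. Fix an arm $j=(t,e,f,r)$, and suppose that $(Z_t,O_1,O_2)$ has full support. Let $\mu_z(o_1,o_2)$ be the law of $(O_1,O_2)$ given $Z_t=z$. Using its marginals, define

$$\lambda_z(o_1)=\mu_z(o_1)\big(1-e(o_1)\big),\qquad\nu_z(o_2)=\mu_z(o_2)\big(1-f(o_2)\big),$$

with total masses $|\lambda_z|$ and $|\nu_z|$. No $e$ in Table 2 is identically $1$, so $|\lambda_z|>0$. Fix a value $o^*$ of $O_2$ whose right panel is $r$, and put

$$h_j=\frac{\lambda_z(o_1)\Big(\nu_z(o_2)+\big(|\lambda_z|-|\nu_z|\big)1[o_2=o^*]\Big)}{|\lambda_z|\;\mu_z(o_1,o_2)}.\tag{14}$$

This is nonzero only if $e=0$ and either $f=0$ or the right panel shows $r$. Under $\tilde\sigma^1$ such units are untreated when $W=1$, so (H1) holds. Moreover, $\sum_{o_2}\mu_zh_j=\lambda_z(o_1)$, and $\sum_{o_1}\mu_zh_j=\nu_z(o_2)$ for $o_2\ne o^*$. Since $f(o^*)=1$, this gives (H2).

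Let $\mathcal O$ be the set of models in which:

- $\omega$ and the natural values of $J,T_0,T_1,T_2$ have full support;
- all $\kappa_j$, and all $\kappa'_j$ defined by (10) and (14), are strictly positive.

Where $\omega$ has full support, these kernels are continuous functions of the law of the response functions. Hence $\mathcal O$ is open. Its members are positive, and Lemma 5 gives each of them the required twin.

It remains to show that $\mathcal O$ is nonempty. Start from the mechanisms of Lemma 3. Independently for each of $Z,K,R,A,B,C,S$, use private noise to replace its response function, with probability $\iota>0$, by a uniformly random one. Then $\omega$ has full support. Define $\kappa_j$ by (11), and make $J$ and the switches uniform.

Expression (14) depends on the model only through the law of $(Z_t,O_1,O_2)$. That law is continuous in $\iota$ and already has full support at $\iota=0$, where (14) equals (13). The strict inequality (12) therefore holds for all small $\iota$, and the resulting model belongs to $\mathcal O$.

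Finally, use a model and its twin each as both target and source. Since $1-\delta>\delta$, cases (a) and (b) exclude each other. An algorithm separating them would decide whether $p$ has an integer zero. ∎
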